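\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Sharp Wasserstein Comparisons for Discrete Log-Concave Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider two centered log-concave distributions on $\Z$ with first absolute moments at most $M$ and L\'evy-Prokhorov distance at most $\eps$. We show that for fixed $M>0$ and $q\geq 1$, the largest possible value of $W_q^q$ is $\eps\log(1/\eps)/\arsinh(1/M)+O(\eps)$ as $\eps\to0$. Under the same moment bound, $W_q^q$ and $W_p^p$ are equivalent up to a constant, with no logarithmic factor. These results sharpen two theorems of Marsiglietti and Pandey and answer the questions they asked about them. We also remove the logarithm from the comparison of Wasserstein distances between log-concave measures on $\R^n$.
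\end{abstract}

\section{Introduction}

Many inequalities between statistical distances can be reversed when the measures are log-concave. Meckes and Meckes \cite{MM} proved several reverse inequalities for isotropic log-concave measures on $\R^n$. The dependence on the dimension was studied by Cattiaux and Guillin \cite{CG}, and Marsiglietti and Pandey treated $s$-concave measures \cite{MP22} and log-concave measures on the integers \cite{MP}. The Wasserstein bounds of \cite{MM} and \cite{MP} come from cutting off the tails, which costs a logarithmic factor. In this article we determine which of these logarithms are needed.

A probability measure $\mu$ on $\Z$, or a random variable with law $\mu$, is called log-concave if its support consists of consecutive integers and
$$ \mu(k)^2\geq \mu(k-1)\mu(k+1), \qquad k\in\Z, $$
where $\mu(k)=\mu(\{k\})$. On $\R^n$, a log-concave measure will mean a probability measure with a density $e^{-V}$, where $V\colon\R^n\to\R\cup\{+\infty\}$ is convex. It is isotropic if it is centered with identity covariance matrix.

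We use the following distances, with $|\cdot|$ denoting the Euclidean norm (see \cite{Dud}, \cite{Vil}). A coupling of $\mu$ and $\nu$ is a pair $(X,Y)$ in which $X$ has law $\mu$ and $Y$ has law $\nu$.

\begin{enumerate}

\item The total variation distance is $d_{TV}(\mu,\nu)=2\sup_A|\mu(A)-\nu(A)|$.

\item The L\'evy-Prokhorov distance $d_{LP}(\mu,\nu)$ is the infimum of those $\eps>0$ for which $\mu(A)\leq\nu(A^\eps)+\eps$ for every Borel set $A$, where $A^\eps$ is the open $\eps$-neighborhood of $A$. By Strassen's theorem, there is a coupling with
\begin{equation}\label{strassen}
\P(|X-Y|>d_{LP}(\mu,\nu))\leq d_{LP}(\mu,\nu).
\end{equation}
One always has $d_{LP}\leq d_{TV}/2$. Equality holds for measures on $\Z$, because $A^\eps\cap\Z=A$ when $A\subset\Z$ and $\eps\leq1$.

\item For $p\geq1$, the Wasserstein distance $W_p(\mu,\nu)$ is the minimum of $\E[|X-Y|^p]^{1/p}$ over all couplings. On the line, let $F$ and $G$ be the distribution functions of $\mu$ and $\nu$, and let $U$ be uniform on $(0,1)$. The quantile coupling $(F^{-1}(U),G^{-1}(U))$ attains the minimum for all $p$ at once, and $W_1(\mu,\nu)=\int|F-G|$ (see \cite{BL}). On $\Z$ this reads
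\begin{equation}\label{w1-cdf}
W_1(\mu,\nu)=\sum_{k\in\Z}|F(k)-G(k)|.
\end{equation}

\end{enumerate}

We now describe the earlier bounds. Let $\mu,\nu$ be centered log-concave measures on $\Z$, let $M$ be the larger and $M'$ the smaller of their first absolute moments, and put $d=d_{LP}(\mu,\nu)$. Theorem 3.1 of \cite{MP} states that
\begin{equation}\label{old1}
W_1(\mu,\nu)\leq (8M+4)\,d\log\left(\frac{4e(M+M'+1)}{(2M+1)d}\right).
\end{equation}
For $1\leq p\leq q$, Theorem 3.5 of \cite{MP} gives a bound of the form
\begin{equation}\label{old2}
W_q^q(\mu,\nu)\leq C(p,q,M)\,W_p^p(\mu,\nu)\log^{q-p}\left(e+\frac1{W_p(\mu,\nu)}\right).
\end{equation}
Their continuous predecessors are \cite[Propositions 4 and 5]{MM}. Remarks 3.4 and 3.7 of \cite{MP} ask whether the two logarithms can be removed and whether the power of $W_p$ can be improved, both on $\Z$ and in the continuous setting.

Our main result, Theorem \ref{main}, replaces \eqref{old1} by
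$$ W_q^q(\mu,\nu)\leq \frac{d\log(1/d)}{\arsinh(1/M)}+C(q,M)\,d \qquad\text{for every } q\geq1, $$
with an explicit $C(q,M)$. Thus one logarithm suffices for all orders, whereas \eqref{old1} and \eqref{old2} together give $d\log^q(1/d)$. The leading term is optimal, including its constant, for every $M$ and $q$. Without centering, the optimal constant is twice as large (Theorem \ref{optimal}). The logarithm in \eqref{old2}, in contrast, can be deleted, and the power of $W_p$ is then exact (Theorem \ref{wp}).

For log-concave measures on $\R^n$ with bounded covariance, Theorem \ref{cont} removes the logarithm from the comparison of $W_q$ with $W_p$. When $q>1$ and $d_{LP}$ is bounded away from $1$, it also gives $W_q^q\leq C\,d_{LP}$. The dimension enters only through the Kannan-Lov\'asz-Simonovits constant, which is bounded according to the recent preprints \cite{BKL}, \cite{SZ}. An example shows that the exponents are optimal, and that the comparison of $W_1$ with $d_{LP}$ needs a logarithm even for isotropic measures on the line.

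Section \ref{prelim} contains the lemmas on quantile couplings, tails and Kantorovich potentials. The theorems are stated and proved in Section \ref{results}.

\section{Preliminaries}\label{prelim}

We begin with two standard monotonicity properties. Let $X$ be log-concave on $\Z$ with law $\mu$. For each $j\geq0$ the ratio $\mu(k+j)/\mu(k)$ is nonincreasing in $k$ on the support. Summing over $j$, we see that
\begin{equation}\label{hazard}
k\mapsto \frac{\P(X\geq k)}{\P(X=k)} \quad\text{is nonincreasing on the support of } X.
\end{equation}
Hence $\P(X\geq k+1)/\P(X\geq k)$ is nonincreasing wherever it is defined, and so is $\P(X\geq k+j)/\P(X\geq k)$. Summing over $j\geq 1$, we see that
\begin{equation}\label{residual}
k\mapsto \E[X-k \mid X\geq k] \quad\text{is nonincreasing on } \{k\in\Z:\P(X\geq k)>0\}.
\end{equation}
Both properties also hold for $-X$.

It is convenient to parametrize quantiles by a logistic variable. The use of the logistic and two-sided exponential laws as models for one-dimensional isoperimetry is due to Bobkov \cite{Bob} and Bobkov and Houdr\'e \cite{BH}. Let $S$ be a random variable with distribution function $\Lambda(s)=1/(1+e^{-s})$. A direct computation gives
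\begin{equation}\label{logistic}
\Lambda(t)-\Lambda(s)=(e^{t-s}-1)\Lambda(s)(1-\Lambda(t)).
\end{equation}
For a probability measure $\mu$ on $\Z$ with distribution function $F$, put $Q_\mu(s)=F^{-1}(\Lambda(s))$. In other words, $Q_\mu(s)\leq k$ if and only if $\Lambda(s)\leq F(k)$. The quantile coupling of $\mu$ and $\nu$ is then $(Q_\mu(S),Q_\nu(S))$.

\begin{lemma}\label{quantile}
Let $L>1$ and $\tau=\log\frac{L}{L-1}$, so that $\tau\geq 1/L$. Let $X$ be log-concave on $\Z$ with law $\mu$, and assume $\max_k\mu(k)\geq 1/L$. Then
$$ Q_\mu(s+\tau)\leq Q_\mu(s)+1, \qquad s\in\R. $$
If $\E[|X|]\leq M$ with $M>0$, the assumption holds with $L=4M+1$.
\end{lemma}

\begin{proof}
By \eqref{hazard}, $\P(X\geq k)\leq L\mu(k)$ for $k$ at or to the right of a mode. Likewise $\P(X\leq k)\leq L\mu(k)$ to the left of it. Subtracting $\mu(k)$, we obtain in both cases
$$ F(k-1)(1-F(k))\leq (L-1)\mu(k). $$
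Suppose that $Q_\mu(s)<k<Q_\mu(s+\tau)$ for some integer $k$. Then $\Lambda(s)\leq F(k-1)$ and $F(k)<\Lambda(s+\tau)$, so \eqref{logistic} yields the contradiction
$$ \mu(k)<\Lambda(s+\tau)-\Lambda(s)=\frac{\Lambda(s)(1-\Lambda(s+\tau))}{L-1}\leq\frac{F(k-1)(1-F(k))}{L-1}\leq\mu(k). $$

For the last assertion, let $\theta=\max_k\mu(k)$, and let $V$ be uniform on $[-1/2,1/2]$ and independent of $X$. The density of $X+V$ is at most $\theta$, so $\P(|X+V|>t)\geq1-2\theta t$. Integrating over $0\leq t\leq 1/(2\theta)$ gives $1/(4\theta)\leq\E[|X+V|]\leq M+1/4$.
\end{proof}

The next lemma replaces the truncation argument. It bounds the tail of the displacement in the quantile coupling, first by its own probability mass function and then by the distance between the two measures. The gap decomposition in its proof is familiar from one-dimensional isoperimetry (see \cite{KLS}).

\begin{lemma}\label{displacement}
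Let $L>1$, and let $\mu,\nu$ be log-concave measures on $\Z$, each having an atom of mass at least $1/L$. Put $T=|Q_\mu(S)-Q_\nu(S)|$.
\begin{enumerate}
\item[(a)] For every $k\in\Z$,
$$ \P(T\leq k)\,\P(T\geq k)\leq L\,\P(T=k). $$
\item[(b)] If $\sup_j|F(j)-G(j)|\leq d\leq1/4$, then for every integer $k\geq1$,
$$ \P(T>k)\leq\frac{8d}{e^{k/L}-1}. $$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=|Q_\mu-Q_\nu|$. By Lemma \ref{quantile}, the increments of $Q_\mu$ and $Q_\nu$ over an interval of length at most $\tau$ belong to $\{0,1\}$. Therefore
\begin{equation}\label{h-lip}
|h(s)-h(t)|\leq1 \qquad\text{whenever } |s-t|\leq\tau.
\end{equation}

(a) Let $A$ and $B$ be the closures of $\{h<k\}$ and $\{h>k\}$. By \eqref{h-lip}, they are at distance at least $\tau$ from each other. Call a bounded component $(s,t)$ of $\R\setminus(A\cup B)$ a gap if one endpoint lies in $A$ and the other in $B$. Each gap has length at least $\tau$, and $h=k$ on it. Moreover, any $x\in A$ and $y\in B$ lie on opposite sides of some gap.

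Let $m$ be the law of $S$. Since $A$ and $B$ are disjoint, the pairs in $A\times B$ separated by a given gap $(s,t)$ have $m\otimes m$-measure
$$ m(A\cap(-\infty,s])\,m(B\cap[t,\infty))+m(B\cap(-\infty,s])\,m(A\cap[t,\infty))\leq\Lambda(s)(1-\Lambda(t)). $$
By \eqref{logistic}, the right-hand side is at most $(L-1)\,m((s,t))$. Summing over the gaps gives
$$ \P(T<k)\,\P(T>k)\leq(L-1)\,\P(T=k). $$
This proves (a), because $\P(T\leq k)\P(T\geq k)=\P(T<k)\P(T>k)+\P(T=k)$.

(b) Fix $s$ with $h(s)>k$. Exchanging $\mu$ and $\nu$ if necessary, assume that $Q_\mu(s)>Q_\nu(s)+k$.

If $s\leq0$, put $j=Q_\nu(s)+k$. Lemma \ref{quantile} gives $Q_\nu(s+k\tau)\leq j<Q_\mu(s)$, hence
$$ \Lambda(s+k\tau)-\Lambda(s)\leq G(j)-F(j)\leq d. $$
In particular $\Lambda(s+k\tau)\leq3/4$, and \eqref{logistic} shows that $\Lambda(s)\leq4d/(e^{k\tau}-1)$.

If $s>0$, put $j=Q_\nu(s)$. Then $j<Q_\mu(s-k\tau)$, hence $\Lambda(s)-\Lambda(s-k\tau)\leq G(j)-F(j)\leq d$. Now $\Lambda(s-k\tau)\geq1/4$, and \eqref{logistic} shows that $1-\Lambda(s)\leq4d/(e^{k\tau}-1)$.

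Since $\Lambda(S)$ is uniform on $(0,1)$ and $\tau\geq1/L$, the claim follows.
\end{proof}

The sharp constant comes from the following lemma. One tail of $X$ may decay more slowly than $e^{-\lambda|k|}$, so the two tails have to be estimated together.

\begin{lemma}\label{tails}
Let $M>0$ and $\lambda=\arsinh(1/M)$. Let $X$ be log-concave on $\Z$ with distribution function $F$ and $\E[|X|]\leq M$.
\begin{enumerate}
\item[(a)] For $0<\delta\leq1$,
$$ \sum_{k\in\Z}\min\{\delta,F(k),1-F(k)\}\leq\delta\left(\frac2\lambda\log\frac1\delta+M+2\right). $$
\item[(b)] If $\eta<1/2$ and the integers $i,j$ satisfy $F(i)\leq\eta$ and $1-F(j)\leq\eta$, then
$$ \sum_{k\leq i}F(k)+\sum_{k\geq j}(1-F(k))\leq2(M+1)\eta. $$
\end{enumerate}
\end{lemma}

\begin{proof}
The conclusions are invariant under integer translations, and subtracting a median does not increase $\E[|X|]$. We may thus assume that $\alpha=\P(X\geq1)$ and $\beta=\P(X\leq-1)$ are at most $1/2$. With $p_0=1-\alpha-\beta$, this means that $|\alpha-\beta|\leq p_0$. Put
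$$ u=\E[X-1\mid X\geq1], \qquad v=\E[-X-1\mid X\leq-1], \qquad w=\frac{u+v}2, $$
where $u=0$ if $\alpha=0$ and $v=0$ if $\beta=0$. We first show that
\begin{equation}\label{key}
M\geq\frac{2w(1+w)}{1+2w}.
\end{equation}
Comparing $k=0$ with $k=1$ in \eqref{residual} gives $\alpha(1+u)\geq u(\alpha+p_0)$, that is, $\alpha\geq up_0$. Similarly $\beta\geq vp_0$. Hence
$$ z:=\alpha+\beta-2wp_0\geq0, \qquad\text{and}\qquad \alpha+\beta=\frac{2w+z}{1+2w}. $$
We claim that $(\beta-\alpha)(u-v)\leq z$. By symmetry, assume $u\geq v$. The claim is clear if $\beta\leq\alpha$, and otherwise
$$ z\geq2\alpha-(u+v)p_0\geq(u-v)p_0\geq(u-v)(\beta-\alpha). $$
Consequently,
\begin{align*}
M\geq\alpha(1+u)+\beta(1+v) & =(\alpha+\beta)(1+w)-\frac{(\beta-\alpha)(u-v)}2 \\
& \geq\frac{(2w+z)(1+w)}{1+2w}-\frac z2\geq\frac{2w(1+w)}{1+2w},
\end{align*}
which is \eqref{key}.

Define $\chi(x)=1/(e^{1/x}-1)$ for $x>0$, and $\chi(0)=0$. Its derivative is $(y/\sinh y)^2$ with $y=1/(2x)$, so $\chi$ is a convex increasing bijection of $[0,\infty)$. The right-hand side of \eqref{key} increases with $w$ and equals $1/\sinh\lambda=M$ at $w=\chi(1/\lambda)$. Thus $w\leq\chi(1/\lambda)$. Writing $u=\chi(a)$ and $v=\chi(b)$, we obtain $\chi((a+b)/2)\leq w\leq\chi(1/\lambda)$, and therefore
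\begin{equation}\label{ab}
a+b\leq\frac2\lambda.
\end{equation}

For $j\geq0$, let $R_j=\sum_{k\geq j}(1-F(k))=\E[(X-j)_+]$. By \eqref{residual},
\begin{equation}\label{Rj}
R_j\leq(1+u)(1-F(j)).
\end{equation}
Since $1-F(j)=R_j-R_{j+1}$, this gives $R_{j+1}\leq\frac u{1+u}R_j=e^{-1/a}R_j$, where $e^{-1/a}=0$ if $a=0$. For $j=\lfloor a\log(1/\delta)\rfloor+1$ we deduce
$$ \sum_{k\geq0}\min\{\delta,1-F(k)\}\leq j\delta+R_j\leq\delta\left(a\log\frac1\delta+1+\E[X_+]\right). $$
Adding the corresponding bound for $-X$ and using \eqref{ab} proves (a).

In (b), the condition $\eta<1/2$ forces $i\leq-1$ and $j\geq0$. By \eqref{Rj} and its counterpart for $-X$, the sum is at most $(2+u+v)\eta$. Finally, $w\leq M$ by \eqref{key}.
\end{proof}

We close this section with the tool used on $\R^n$. Let $\psi_n$ be the least constant such that
\begin{equation}\label{cheeger}
\int|f-m_f|\,d\mu\leq\psi_n\sigma\int|\nabla f|\,d\mu
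\end{equation}
for every log-concave $\mu$ on $\R^n$ with covariance matrix at most $\sigma^2I$ and every locally Lipschitz $f$ with median $m_f$. Kannan, Lov\'asz and Simonovits \cite{KLS} showed that $\psi_n\leq C\sqrt n$. By \cite[Theorem 1.1]{BKL} (see also \cite{SZ}), the Poincar\'e constant of such a measure is at most $C\sigma^2$ with $C$ universal. For a log-concave measure, the constant in Cheeger's inequality is at most a universal multiple of the square root of the Poincar\'e constant \cite{Led}. Together these results give
\begin{equation}\label{kls}
\sup_n\psi_n<\infty.
\end{equation}
We keep $\psi_n$ in our statements, so their proofs do not depend on \eqref{kls}.

Combining Kantorovich duality with a Poincar\'e inequality is a known way to bound $W_2^2$ by the $\chi^2$-divergence (see \cite{Liu} and the references there). Here we apply such an inequality to both optimal potentials and then evaluate them along an arbitrary coupling.

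\begin{lemma}\label{potential}
Let $\mu,\nu$ be compactly supported log-concave measures on $\R^n$ with covariance matrices at most $\sigma^2I$. Let $q>1$, and put
$$ r=\frac q{q-1}, \qquad \kappa=4qr\psi_n\sigma, \qquad W=W_q(\mu,\nu). $$
For every coupling $(X,Y)$ of $\mu$ and $\nu$, there is a bounded random variable $H$ such that
$$ H\leq|X-Y|^q, \qquad \E[H]=W^q, \qquad \E[|H-W^q|^r]^{1/r}\leq\kappa W^{q-1}. $$
\end{lemma}

\begin{proof}
Let $f$ be Lipschitz. Applying \eqref{cheeger} to $|f-m_f|^r\,\mathrm{sign}(f-m_f)$ and using H\"older's inequality, we get $\|f-m_f\|_{L^r(\mu)}\leq r\psi_n\sigma\|\nabla f\|_{L^r(\mu)}$. Hence
\begin{equation}\label{Lr}
\Big\|f-\int f\,d\mu\Big\|_{L^r(\mu)}\leq2r\psi_n\sigma\|\nabla f\|_{L^r(\mu)},
\end{equation}
and the same is true for $\nu$.

Take a closed ball $B$ containing both supports in its interior. By Kantorovich duality \cite[Theorem 5.10]{Vil}, there are functions $f,g$ on $B$ with
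$$ f(x)+g(y)\leq|x-y|^q \quad (x,y\in B), \qquad \int f\,d\mu+\int g\,d\nu=W^q. $$
They may be taken to be conjugate for this cost, and are then Lipschitz. If $(X^*,Y^*)$ is an optimal coupling, then $f(X^*)+g(Y^*)=|X^*-Y^*|^q$ almost surely. Thus $X^*$ is an interior minimizer of $x\mapsto|x-Y^*|^q-f(x)$. Since $\mu$ has a density, $f$ is almost surely differentiable at $X^*$, and so $|\nabla f(X^*)|=q|X^*-Y^*|^{q-1}$. As $(q-1)r=q$, we obtain $\|\nabla f\|_{L^r(\mu)}=qW^{q-1}$. In the same way, $\|\nabla g\|_{L^r(\nu)}=qW^{q-1}$.

Set $H=f(X)+g(Y)$. The first two properties are immediate, and the third follows from \eqref{Lr} and Minkowski's inequality.
\end{proof}

\section{Main results and proofs}\label{results}

Our first theorem compares the Wasserstein distances of all orders with the L\'evy-Prokhorov distance. We write $\zeta$ for the Riemann zeta function, and interpret $d\log(1/d)$ as $0$ when $d=0$.

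\begin{theorem}\label{main}
Let $M>0$, and let $\mu,\nu$ be log-concave probability measures on $\Z$ with first absolute moments at most $M$. Put $d=d_{LP}(\mu,\nu)$. Let $c=1$ if $\mu$ and $\nu$ have the same mean, and $c=2$ otherwise. Then
\begin{equation}\label{main1}
W_1(\mu,\nu)\leq\frac c{\arsinh(1/M)}\,d\log\frac1d+8(M+1)\,d,
\end{equation}
and for every $q>1$,
\begin{equation}\label{mainq}
W_1(\mu,\nu)\leq W_q^q(\mu,\nu)\leq W_1(\mu,\nu)+8\,\Gamma(q+1)\,\zeta(q)\,(8M+2)^q\,d.
\end{equation}
\end{theorem}

\begin{proof}
Assume $d>0$, and put $\lambda=\arsinh(1/M)$ and $\Delta=F-G$. Since $d=\sup_A|\mu(A)-\nu(A)|$, we have
\begin{equation}\label{osc}
|\Delta(k)|\leq d \qquad\text{and}\qquad |\Delta(k)-\Delta(l)|\leq d, \qquad k,l\in\Z.
\end{equation}

We start with \eqref{main1}. If $d\geq1/4$, then $W_1(\mu,\nu)\leq2M\leq8Md$, so assume $d<1/4$. Let $0<\delta\leq d$. Let $i$ be the largest integer with $F(i)\leq\delta$, and $j$ the smallest integer with $1-F(j)\leq\delta$. Then
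$$ \min\{\delta,|\Delta(k)|\}\leq\min\{\delta,F(k),1-F(k)\}+G(k)1_{\{k\leq i\}}+(1-G(k))1_{\{k\geq j\}}. $$
Both $G(i)$ and $1-G(j)$ are at most $\delta+d<1/2$. Applying Lemma \ref{tails}(a) to $\mu$ and Lemma \ref{tails}(b) to $\nu$, we find
\begin{equation}\label{cut}
\sum_k\min\{\delta,|\Delta(k)|\}\leq\delta\left(\frac2\lambda\log\frac1\delta+M+2\right)+2(M+1)(\delta+d).
\end{equation}
For $\delta=d$, the left-hand side is $W_1(\mu,\nu)$ by \eqref{w1-cdf} and \eqref{osc}. This proves \eqref{main1} with $c=2$.

Suppose now that the means agree, so that $\sum_k\Delta(k)=0$. Then $x=\max\Delta$ and $y=-\min\Delta$ are positive, and $x+y\leq d$ by \eqref{osc}. Let $\theta=(x-y)/(x+y)$. The convex function $t\mapsto|t|-\theta t$ is at most $2|t|$. At both endpoints of $[-y,x]$ it equals $2xy/(x+y)$, which is at most $d/2$. Therefore
$$ W_1(\mu,\nu)=\sum_k\big(|\Delta(k)|-\theta\Delta(k)\big)\leq2\sum_k\min\{d/4,|\Delta(k)|\}. $$
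Inequality \eqref{cut} with $\delta=d/4$ now gives
$$ W_1(\mu,\nu)\leq\frac d\lambda\log\frac1d+d\left(\frac{\log4}\lambda+\frac M2+1+5(M+1)\right). $$
Since $\lambda\geq\log(1+1/M)\geq1/(M+1)$, the expression in parentheses is at most $8(M+1)$. This proves \eqref{main1} with $c=1$.

We turn to \eqref{mainq}. Let $L=4M+1$, and let $T$ be as in Lemma \ref{displacement}. Since the quantile coupling is optimal,
$$ W_q^q(\mu,\nu)-W_1(\mu,\nu)=\E[T^q-T]=\sum_{k\geq1}\big((k+1)^q-k^q-1\big)\P(T>k)\geq0. $$
For $k\geq1$, convexity gives
$$ (k+1)^q-k^q\leq(2k)^q-(2k-1)^q\leq2^q\big(k^q-(k-1)^q\big). $$
If $d\leq1/4$, Lemma \ref{displacement}(b) thus yields
$$ \E[T^q-T]\leq8d\,2^q\sum_{k\geq1}\frac{k^q-(k-1)^q}{e^{k/L}-1}\leq8d\,2^q\int_0^\infty\frac{qt^{q-1}}{e^{t/L}-1}\,dt=8d\,(2L)^q\,\Gamma(q+1)\zeta(q), $$
as required.

Finally, let $d>1/4$. The numbers $Q_\mu(0)$ and $Q_\nu(0)$ are medians, so they lie in $[-2M,2M]$. By \eqref{h-lip}, $T\leq4M+1+|S|/\tau\leq L(1+|S|)$. Hence $\P(T>t)\leq2e^{1-t/L}$, and $\E[T^q]\leq2e\,\Gamma(q+1)L^q$. This suffices, because $8d\,2^q\zeta(q)\geq2(2^q+1)\geq2e$.
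\end{proof}

\begin{remark}
One has $1/\arsinh(1/M)\leq1/\log(1+1/M)\leq M+1/2$. For centered measures, the leading constant in \eqref{main1} is thus at most one eighth of the constant in \eqref{old1}. When $M=1$, the bound $12\,d\log(4e/d)$ of \cite[Remark 3.3]{MP} becomes
$$ W_1(\mu,\nu)\leq1.135\,d\log(1/d)+16\,d. $$
\end{remark}

Neither the logarithm nor its coefficient can be improved, as the next theorem shows. In particular, the question in \cite[Remark 3.4]{MP} has a negative answer.

\begin{theorem}\label{optimal}
Fix $M>0$ and $q\geq1$. Consider all pairs of log-concave probability measures $\mu,\nu$ on $\Z$ with first absolute moments at most $M$ and $d_{LP}(\mu,\nu)\leq\eps$. As $\eps\to0$,
$$ \sup W_q^q(\mu,\nu)=\frac2{\arsinh(1/M)}\,\eps\log\frac1\eps+O(\eps). $$
If the supremum is restricted to centered measures, the same formula holds with $1$ in place of $2$. The implied constants depend only on $M$ and $q$.
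\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{main}, as $t\log(1/t)$ increases on $[0,1/e]$. Since $W_q^q\geq W_1$ on $\Z$, it is enough to prove the lower bounds for $q=1$.

Let $\lambda=\arsinh(1/M)$ and $\gamma(k)=\tanh(\lambda/2)e^{-\lambda|k|}$. The measure $\gamma$ is log-concave, with first absolute moment $1/\sinh\lambda=M$. For small $\eta>0$, let $N$ be the smallest integer with $\gamma((N,\infty))\leq\eta$. Since $\gamma((N,\infty))=e^{-\lambda(N+1)}/(1+e^{-\lambda})$, we have
\begin{equation}\label{N}
N\geq\frac1\lambda\log\frac1{2\eta}-1.
\end{equation}
We take $\eta$ so small that $N\geq M+1$. Let $\rho_+$ be the probability measure on $\{N,N+1,\dots\}$ such that $\eta\rho_+$ agrees with $\gamma$ on $(N,\infty)$, and let $\rho_-$ be its mirror image. By the choice of $N$, $\eta\rho_+(N)<\gamma(N)$.

Subtracting $\eta\rho_+$, $\eta\rho_-$, or both from $\gamma$ truncates the support and does not increase the mass at the new endpoints. After normalization, the result is therefore log-concave. Its first absolute moment is at most $M$, because the mass removed lies in $\{|k|\geq M\}$.

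For the centered case, take $\eta=\eps/2$, $\mu=\gamma$ and $\nu=(\gamma-\eta\rho_+-\eta\rho_-)/(1-\eps)$. Both measures are symmetric, and
$$ \mu-\nu=\eps\left(\frac{\rho_++\rho_-}2-\nu\right). $$
Hence $d_{LP}(\mu,\nu)\leq\eps$. Integrating the $1$-Lipschitz function $k\mapsto|k|$ gives $W_1(\mu,\nu)\geq\eps(N-M)$.

For the general case, take $\eta=\eps/(1+\eps)$, $\mu=(\gamma-\eta\rho_-)/(1-\eta)$ and $\nu=(\gamma-\eta\rho_+)/(1-\eta)$. Then $\mu-\nu=\eps(\rho_+-\rho_-)$, so again $d_{LP}(\mu,\nu)\leq\eps$. Integrating $k\mapsto k$ gives $W_1(\mu,\nu)\geq2\eps N$.

In both cases \eqref{N} completes the proof.
\end{proof}

We next remove the logarithm from \eqref{old2}. No condition on the means is needed.

\begin{theorem}\label{wp}
Let $L>1$, and let $\mu,\nu$ be log-concave probability measures on $\Z$, each having an atom of mass at least $1/L$. Then for all $1\leq p\leq q$,
$$ W_p^p(\mu,\nu)\leq W_q^q(\mu,\nu)\leq\big(W_1(\mu,\nu)+(2q+3)L\big)^{q-p}\,W_p^p(\mu,\nu). $$
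In particular, for log-concave measures on $\Z$ with first absolute moments at most $M$,
\begin{equation}\label{wp-M}
W_q^q(\mu,\nu)\leq\big((2q+4)(4M+1)\big)^{q-p}\,W_p^p(\mu,\nu).
\end{equation}
\end{theorem}

\begin{proof}
Let $T$ be as in Lemma \ref{displacement}, so that $W_s^s(\mu,\nu)=\E[T^s]<\infty$ for all $s\geq1$. The lower bound holds because $T$ is integer valued.

Let $m\geq0$ be the smallest integer with $\P(T\leq m)\geq1/2$. By Lemma \ref{displacement}(a),
$$ \P(T\leq k)\leq2L\,\P(T=k) \quad (k\leq m), \qquad \P(T\geq k)\leq2L\,\P(T=k) \quad (k\geq m). $$
The first inequality gives
$$ m-\E[T]\leq\E[(m-T)_+]=\sum_{k<m}\P(T\leq k)\leq2L\,\P(T<m)\leq L. $$
The function $\phi(t)=t^q(t-m)_+$ satisfies $\phi(k)-\phi(k-1)\leq(q+1)k^q$ for $k>m$. The second inequality therefore gives
$$ \E[\phi(T)]=\sum_{k>m}\big(\phi(k)-\phi(k-1)\big)\P(T\geq k)\leq2L(q+1)\E[T^q]. $$
Since $T^{q+1}\leq mT^q+\phi(T)$, we conclude that $\E[T^{q+1}]\leq K\,\E[T^q]$, where $K=\E[T]+(2q+3)L$. By H\"older's inequality,
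$$ \E[T^q]^{q+1-p}\leq\E[T^p]\,\E[T^{q+1}]^{q-p}\leq K^{q-p}\,\E[T^p]\,\E[T^q]^{q-p}, $$
which proves the upper bound. For \eqref{wp-M}, take $L=4M+1$ by Lemma \ref{quantile}, and use $W_1(\mu,\nu)\leq2M$.
\end{proof}

\begin{remark}
Theorem \ref{wp} answers both questions of \cite[Remark 3.7]{MP} on $\Z$: under a moment bound, $W_q$ has exactly the order $W_p^{p/q}$. The order $qM$ of the base in \eqref{wp-M} is also optimal. Indeed, take $\mu=\gamma$ as above and let $\nu$ be the point mass at $0$. As $M\to\infty$, the ratio $W_q^q/W_p^p$ is asymptotic to $M^{q-p}\,\Gamma(q+1)/\Gamma(p+1)$, which is at least $(qM/e)^{q-p}$.
\end{remark}

We now pass to $\R^n$, where Lemma \ref{potential} takes the place of the quantile coupling.

\begin{theorem}\label{cont}
Let $\mu,\nu$ be log-concave measures on $\R^n$ with covariance matrices at most $\sigma^2I$. Then for all $1\leq p\leq q$,
\begin{align}
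W_q(\mu,\nu) & \leq W_1(\mu,\nu)+16q\psi_n\sigma, \label{c1} \\
W_q^q(\mu,\nu) & \leq e\,\big(W_1(\mu,\nu)+8q\psi_n\sigma\big)^{q-p}\,W_p^p(\mu,\nu). \label{c2}
\end{align}
If $q>1$ and $d=d_{LP}(\mu,\nu)<1$, then also
\begin{equation}\label{c3}
W_q(\mu,\nu)\leq3d+\frac{12q^2}{q-1}\,\psi_n\sigma\,\frac{d^{1/q}}{1-d}.
\end{equation}
\end{theorem}

\begin{proof}
Conditioning $\mu$ and $\nu$ on a large ball preserves log-concavity. As the radius tends to infinity, the covariance matrices and all the distances involved converge. We may therefore assume that the supports are compact. We may also assume that $q>1$ and $W=W_q(\mu,\nu)>0$.

Let $(X,Y)$ be any coupling and $T=|X-Y|$. Take $r$, $\kappa$ and $H$ from Lemma \ref{potential}. On the event $\{T\leq W\}$ we have $(W-T)W^{q-1}\leq W^q-T^q\leq W^q-H$. Hence
\begin{equation}\label{lower-dev}
\E[(W-T)_+]\leq\kappa.
\end{equation}
Choosing a coupling that is optimal for $W_1$, we get $W\leq W_1(\mu,\nu)+\kappa$. If $q\geq2$, then $\kappa\leq8q\psi_n\sigma$, and \eqref{c1} follows. If $q<2$, it follows from $W_q\leq W_2\leq W_1+16\psi_n\sigma$.

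Put $K=W+\kappa$. For every coupling, Lemma \ref{potential} gives $\E[|H|^r]^{1/r}\leq KW^{q-1}$, that is,
\begin{equation}\label{Hr}
\E[|H|^r]\leq K^rW^q.
\end{equation}

To prove \eqref{c2}, assume $p<q$ and choose a coupling that is optimal for $W_p$. Define $t\in(0,1)$ by $tp/q+(1-t)r=1$, so that $r(1-t)/t=q-p$. By H\"older's inequality, the bound $H_+\leq T^q$, and \eqref{Hr},
$$ W^q\leq\E[H_+]\leq\E[H_+^{p/q}]^t\,\E[H_+^r]^{1-t}\leq\big(W_p^p(\mu,\nu)\big)^t(K^rW^q)^{1-t}. $$
Thus $W^q\leq K^{q-p}W_p^p(\mu,\nu)$. Now \eqref{c2} follows, because
$$ K\leq W_1(\mu,\nu)+2\kappa\leq r\big(W_1(\mu,\nu)+8q\psi_n\sigma\big) \qquad\text{and}\qquad r^{q-p}\leq r^{q-1}\leq e. $$

To prove \eqref{c3}, choose the coupling \eqref{strassen}. By \eqref{lower-dev}, $(W-d)(1-d)\leq\kappa$, hence $K\leq d+2\kappa/(1-d)$. Young's inequality gives $|H|\leq K^q/q+|H|^r/(rK^r)$, and so
$$ H=\min\{H,K^q\}+(H-K^q)_+\leq\min\{T,K\}^q+\frac{|H|^r}{rK^r}. $$
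Taking expectations and using \eqref{Hr}, we obtain
$$ W^q\leq q\,\E[\min\{T,K\}^q]\leq q\,(d^q+K^qd). $$
Since $q^{1/q}\leq3/2$, it follows that
$$ W\leq\frac32\big(d+Kd^{1/q}\big)\leq3d+\frac{3\kappa\,d^{1/q}}{1-d}. \qedhere $$
\end{proof}

\begin{remark}
Let $\mu,\nu$ be isotropic and log-concave. In view of \eqref{kls}, there is a universal constant $C$ such that, in every dimension, $W_q\leq W_1+Cq$ and
$$ W_q^q(\mu,\nu)\leq e\,(Cq)^{q-p}\,W_p^p(\mu,\nu) \qquad\text{whenever } W_1(\mu,\nu)\leq1. $$
For fixed $p$ and $q$, the corresponding factor in \cite[Proposition 5]{MM} is of order $\max\{\sqrt n,\log(1/W_p)\}^{q-p}$. Note also the difference between \eqref{c3} and Theorem \ref{optimal}. For $q>1$, the comparison with $d_{LP}$ needs a logarithm on $\Z$ but not on $\R^n$.
\end{remark}

\begin{remark}
The exponents in \eqref{c2} and \eqref{c3} are optimal, and a logarithm is needed to compare $W_1$ with $d_{LP}$, already for isotropic measures on $\R$. To see this, fix a nonzero smooth function $\phi$ supported in $[1,2]$, with $\int x^j\phi(x)\,dx=0$ for $j=0,1,2$. For large $N$ and $\ell\in\{1,N\}$, let $\mu$ and $\nu$ have densities proportional to
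$$ f(x)=\exp\left(-|x|-\frac{(|x|-N)_+^2}\ell\right), \qquad g(x)=f(x)+\frac{b\,e^{-N-6\ell}}\ell\,\phi\left(\frac{x-N}\ell\right). $$
These functions agree outside $I=[N+\ell,N+2\ell]$. On $I$ we have $f\geq e^{-N-6\ell}$, $|(\log f)'|\leq5$ and $(\log f)''=-2/\ell$. Hence $g/f-1$ and its first two derivatives are $O(b/\ell)$. It follows that $g$ is positive and log-concave for a small $b>0$ depending only on $\phi$.

The functions $f$ and $g$ have the same integral, which tends to $2$. The two measures are centered and have the same variance, which also tends to $2$. A common dilation thus makes them isotropic, and it changes the following estimates only by bounded factors. We write $\asymp$ for equality up to constants independent of $N$.

If $\ell=N$, then $d_{TV}\asymp e^{-7N}$ and $W_1=\int|F-G|\asymp Ne^{-7N}$. As $d_{LP}\leq d_{TV}$, the distance $W_1$ is at least a constant multiple of $d_{LP}\log(1/d_{LP})$.

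If $\ell=1$, the restrictions of $f$ and $g$ to $I$ are $e^{-N}$ times translates of two fixed distinct functions with equal integrals. The quantile coupling moves mass only within $I$. Hence $W_s^s\asymp e^{-N}\asymp d_{TV}\geq d_{LP}$ for each fixed $s\geq1$.
\end{remark}

We end with the corresponding question for the Kullback-Leibler divergence $D(\mu\|\nu)=\sum_k\mu(k)\log(\mu(k)/\nu(k))$.

\begin{remark}
For log-concave $\mu$, Theorem 3.10 of \cite{MP} gives a bound on $D(\mu\|\nu)$ of order $d_{TV}\log^2(1/d_{TV})$ when $\nu(k)\geq c^{-1}e^{-ak^2}$ on the support of $\nu$, and this support contains that of $\mu$. Remark 3.13 of \cite{MP} asks whether this rate can be improved. In that generality it cannot.

On $\{-N,\dots,N\}$, let $\mu$ be proportional to the weights $3^{-|k|}$. Let $\nu$ be proportional to the same weights, except that those at $\pm N$ are lowered to $3^{-N^2}$. Both measures are symmetric and log-concave, with bounded variance. Their normalizing constants $Z_\mu$ and $Z_\nu$ lie in $[1,2]$, so the condition on $\nu$ holds with $a=\log3$ and $c=2$. As $N\to\infty$, we have $d_{TV}(\mu,\nu)\asymp3^{-N}$, while
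$$ D(\mu\|\nu)=2\mu(N)(N^2-N)\log3+\log\frac{Z_\nu}{Z_\mu}\asymp N^2\,3^{-N}. $$
\end{remark}

\end{document}
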